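# Learned Marginals Without Curvature: A Short Proof of the London–Huang–Getoor Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the high-probability bound of London, Huang and Getoor (2015) on the error of marginals learned with strongly convex variational inference. The original proof estimates the error in the parameters and transfers it to the marginals, spending a curvature hypothesis on each step. We bound the marginals directly, by taking one inner product in the optimality conditions and applying Hoeffding's inequality. The resulting bound requires neither a modulus of convexity nor an eigenvalue assumption, and it implies the original with the same constants. We also give short, independent proofs of the two accompanying strong convexity results. For tree-reweighted entropies, we obtain an explicit modulus once the contraction hypothesis is made precise. For counting number entropies, we double the modulus, which is optimal.

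## 1. Introduction

When exact inference in a graphical model is too expensive, one can use a convex variational approximation both to fit the model and to compute its marginals. London, Huang & Getoor (2015), henceforth LHG, asked how accurate these learned marginals are. Their main theorem (their Proposition 1) bounds the root-mean-squared error after $m$ examples by $\tilde{\mathrm O}(1/(\kappa\gamma\sqrt m))$. Here $\kappa$ is the modulus of convexity of the free energy, and $\gamma$ is a lower bound on the curvature of the loss. In this paper, we show that a stronger theorem has a simpler proof.

The original argument passes through parameter space. On an event where the loss is $\gamma$-strongly convex, it converts sampling error into parameter error, at a cost of $1/\gamma$. It then converts parameter error into marginal error, at a cost of $1/\kappa$. Both conversions can be omitted. The optimality conditions of the learning problem say that

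$$
\text{marginal error}+\text{a positive multiple of the parameter error}=\text{sampling error}+\text{regularization bias}.
$$

The two vectors on the left have a nonnegative inner product, because inference is a *monotone* map. So the marginal error is no longer than the right-hand side, which Hoeffding's inequality controls.

This proves LHG's bound with $\kappa\gamma$ replaced by $1$. Their hypotheses force $\kappa\gamma\le1$, so their theorem follows in full. The complete argument is in Appendices A.1 and A.2. We also revisit LHG's Propositions 2 and 3, which concern the moduli of particular entropies. These are independent of the error bound.

### 1.1. Related Work

The closest work is LHG's, whose proof is the only earlier one we know of for this theorem. We keep its moment-matching identity and its use of Hoeffding's inequality, and replace everything between them. The setting goes back to Wainwright et al. (2003), who observed that unregularized tree-reweighted learning reproduces the empirical marginals, and to Wainwright (2006), who studied the asymptotics and stability of convex surrogates.

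Our inner product step is classical in convex analysis. It is the argument that shows resolvents and proximal maps to be nonexpansive (Minty, 1962; Moreau, 1965). Our contribution is to notice that it applies here and removes both curvature hypotheses. Since the marginal error is the gradient of the expected loss, there is also a connection to the use of quadratic regularization to make gradients small (Nesterov, 2012). Foster et al. (2019) showed, using recursive regularization, that the sample complexity of that task is nearly independent of smoothness. Dudík et al. (2007) and Paik et al. (2025) analyze ridge-regularized likelihoods without eigenvalue conditions, measuring error by log loss.

Our treatment of tree entropies uses Marton's (1996) combination of the chain rule, Pinsker's inequality and contraction. Shriver (2019) extended Marton's inequality to trees, and his analysis already contains the square root of the branching number that we exploit. Our treatment of counting numbers starts, as LHG's does, from the decomposition of Heskes (2006).

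## 2. Background and Notation

We use LHG's notation. Let $G\triangleq(\mathcal V,\mathcal E)$ be a graph of size $|G|\triangleq|\mathcal V|+|\mathcal E|$, whose nodes each take one of $\ell$ labels. An assignment $\mathbf y$ is encoded by the vector $\hat{\mathbf y}\in\{0,1\}^N$ of its node and edge state indicators, where
$$N=\ell|\mathcal V|+\ell^2|\mathcal E|\le\ell^2|G|.$$
The data are $m$ independent draws, $\mathbf y^{(1)},\dots,\mathbf y^{(m)}$, from $p(\mathbf y;\boldsymbol\theta^\star)\propto\exp(\boldsymbol\theta^\star\cdot\hat{\mathbf y})$. The true and empirical marginals are

$$
\boldsymbol\mu^\star\triangleq\boldsymbol\mu(\boldsymbol\theta^\star)=\mathbb E[\hat{\mathbf Y}]
\qquad\text{and}\qquad
\hat{\boldsymbol\mu}\triangleq\frac1m\sum_{j=1}^m\hat{\mathbf y}^{(j)}.
$$

The *local polytope*, $\tilde{\mathcal M}$, consists of all collections of node distributions $\mu_v$ and edge distributions $\mu_e$ that agree under marginalization. Given a continuous, strictly convex function $\tilde\Phi^*$ on $\tilde{\mathcal M}$, define the free energy, approximate log-partition function and *pseudomarginals* by

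$$
\tilde E(\boldsymbol\mu;\boldsymbol\theta)\triangleq\tilde\Phi^*(\boldsymbol\mu)-\boldsymbol\theta\cdot\boldsymbol\mu,\qquad
\tilde\Phi(\boldsymbol\theta)\triangleq-\min_{\boldsymbol\mu\in\tilde{\mathcal M}}\tilde E(\boldsymbol\mu;\boldsymbol\theta),\qquad
\tilde{\boldsymbol\mu}(\boldsymbol\theta)\triangleq\operatorname*{arg\,min}_{\boldsymbol\mu\in\tilde{\mathcal M}}\tilde E(\boldsymbol\mu;\boldsymbol\theta).
$$

As in LHG's setup, $\tilde\Phi$ is convex and differentiable, with $\nabla\tilde\Phi=\tilde{\boldsymbol\mu}$. This is Danskin's theorem, which applies because the domain is compact and the minimizer is unique (see Wainwright, 2006).

The loss on an example is $\tilde\Phi(\boldsymbol\theta)-\boldsymbol\theta\cdot\hat{\mathbf y}$. For $\Lambda_m>0$, the population and regularized empirical minimizers are

$$
\bar{\boldsymbol\theta}\in\operatorname*{arg\,min}_{\boldsymbol\theta}\ \tilde\Phi(\boldsymbol\theta)-\boldsymbol\theta\cdot\boldsymbol\mu^\star,
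\qquad
\hat{\boldsymbol\theta}_m\triangleq\operatorname*{arg\,min}_{\boldsymbol\theta}\ \tilde\Phi(\boldsymbol\theta)-\boldsymbol\theta\cdot\hat{\boldsymbol\mu}+\Lambda_m\|\boldsymbol\theta\|_2^2. \tag{1}
$$

Like LHG, we assume that $\bar{\boldsymbol\theta}$ exists. Any minimizer may be used.

**Definition 1.** A function $\varphi$ on a convex set is *$\kappa$-strongly convex* if $\varphi-\frac\kappa2\|\cdot\|_2^2$ is convex. For differentiable $\varphi$, this is equivalent to LHG's condition that, for all $s,s'$,

$$
\varphi(s')-\varphi(s)-\langle\nabla\varphi(s),s'-s\rangle\ge\frac\kappa2\|s'-s\|_2^2. \tag{2}
$$

We call the left-hand side of Eq. 2 the *tangent gap* of $\varphi$ at $s$.

## 3. A Direct Route to the Error Bound

We first bound the error with no curvature hypothesis (Section 3.1). We then recover LHG's theorem (Section 3.2) and remove its dependence on the size of the graph (Section 3.3). The proofs are in Appendix A.

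### 3.1. Monotonicity Controls the Error

The learned marginals are accurate whenever the empirical marginals are accurate and the regularizer is weak.

**Proposition 1.** *For every training set and every $\Lambda_m>0$,*

$$
\big\|\tilde{\boldsymbol\mu}(\hat{\boldsymbol\theta}_m)-\boldsymbol\mu^\star\big\|_2\le\big\|\hat{\boldsymbol\mu}-\boldsymbol\mu^\star-2\Lambda_m\bar{\boldsymbol\theta}\big\|_2. \tag{3}
$$

*If $\Lambda_m=1/\sqrt m$ and $\|\bar{\boldsymbol\theta}\|_\infty\le1$, then for any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\frac{\|\tilde{\boldsymbol\mu}(\hat{\boldsymbol\theta}_m)-\boldsymbol\mu^\star\|_2}{\sqrt{|G|}}\le\frac{\ell\Big(2+\sqrt{\frac12\ln\frac{2\ell^2|G|}{\delta}}\Big)}{\sqrt m}. \tag{4}
$$

The proof never estimates $\|\hat{\boldsymbol\theta}_m-\bar{\boldsymbol\theta}\|_2$. This distance can be large when the loss is nearly flat, but moving in a flat direction has little effect on the marginals.

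### 3.2. The Curvature Factor Is Redundant

The Hessian of the loss is $\nabla^2\tilde\Phi$. LHG impose the following condition on it.

**Assumption 1** (LHG). The eigenvalues of $\nabla^2\tilde\Phi(\bar{\boldsymbol\theta})$ are bounded below by a positive constant. Moreover, for all $\delta\in(0,1)$ and $m\ge1$, there is a positive $\gamma(\delta,m,G)=\Omega(1)$ such that, with probability at least $1-\delta$, the eigenvalues of $\nabla^2\tilde\Phi$ are at least $\gamma(\delta,m,G)$ throughout a convex set containing $\bar{\boldsymbol\theta}$ and $\hat{\boldsymbol\theta}_m$.

If $\tilde\Phi^*$ is $\kappa$-strongly convex, these same eigenvalues are at most $1/\kappa$. Thus $\kappa\gamma\le1$, and dividing the right-hand side of Eq. 4 by $\kappa\gamma$ can only weaken it.

**Corollary 1** (LHG, Proposition 1). *Suppose that $\tilde\Phi^*$ is $\kappa$-strongly convex for some $\kappa>0$, Assumption 1 holds, $\|\bar{\boldsymbol\theta}\|_\infty\le1$ and $\Lambda_m=1/\sqrt m$. For any $\delta\in(0,1)$, with probability at least $1-2\delta$ (indeed, at least $1-\delta$),*

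$$
\frac{\|\tilde{\boldsymbol\mu}(\hat{\boldsymbol\theta}_m)-\boldsymbol\mu(\boldsymbol\theta^\star)\|_2}{\sqrt{|G|}}\le\frac{\ell\Big(2+\sqrt{\frac12\ln\frac{2\ell^2|G|}{\delta}}\Big)}{\kappa\,\gamma(\delta,m,G)\sqrt m}. \tag{5}
$$

There is a further reason to prefer a proof that avoids Assumption 1. Adding $t$ to every potential of one node adds $t$ to $\tilde\Phi$. The Hessian is therefore singular in indicator coordinates, and the assumption cannot hold literally. One can repair it by restricting the Hessian to a nonzero subspace, or by deleting redundant indicators. Our proof of Corollary 1 works under either repair, and Proposition 1 needs neither.

### 3.3. The Rate Does Not Depend on the Graph Size

The logarithm of $|G|$ in Eq. 4 comes from a union bound. Applying a standard vector concentration argument to Eq. 3 removes it.

**Corollary 2.** *If $\Lambda_m=1/\sqrt m$ and $\|\bar{\boldsymbol\theta}\|_\infty\le1$, then for any $\delta\in(0,1)$, with probability at least $1-\delta$,*

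$$
\frac{\|\tilde{\boldsymbol\mu}(\hat{\boldsymbol\theta}_m)-\boldsymbol\mu^\star\|_2}{\sqrt{|G|}}\le\frac{2\ell+1+\sqrt{\ln(1/\delta)}}{\sqrt m}.
$$

So the rate is $\mathrm O(1/\sqrt m)$ even if the modulus decays with $|G|$. The choice of free energy still matters in two ways. It determines $\bar{\boldsymbol\theta}$, and hence the regularization bias. Its modulus also governs how the marginals respond to later changes in the potentials, such as new evidence.

## 4. Moduli of Two Entropy Approximations

We now turn to the moduli of tree-reweighted (Section 4.1) and counting number (Section 4.2) entropies. In both cases, we express the tangent gap through Kullback–Leibler divergences and apply Pinsker's inequality. We write $H_v$ and $H_e$ for the Shannon entropies of the node and edge distributions.

### 4.1. Tree-Reweighted Entropies

For a spanning tree $T=(\mathcal V,\mathcal E_T)$, with maximum degree $\Delta_T$, and a distribution $\rho$ on spanning trees, let

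$$
H_T\triangleq\sum_{v\in\mathcal V}(1-\deg_T(v))H_v+\sum_{e\in\mathcal E_T}H_e,
\qquad
H^{\mathrm{TR}}\triangleq\sum_T\rho(T)H_T.
$$

Let $\rho(e)$ be the probability that the tree contains $e$.

**Definition 2.** For $\boldsymbol\mu\in\tilde{\mathcal M}$ with positive entries, let $K_{uv}(j\,|\,i)\triangleq\mu_{uv}^{ij}/\mu_u^i$. The *contraction coefficient* of $\boldsymbol\mu$ on $T$ is

$$
\vartheta_T(\boldsymbol\mu)\triangleq\max_{(u,v):\{u,v\}\in\mathcal E_T}\ \max_{i,i'}\ \tfrac12\big\|K_{uv}(\cdot\,|\,i)-K_{uv}(\cdot\,|\,i')\big\|_1.
$$

**Proposition 2.** *Let $G$ have maximum degree $\Delta\ge1$, and suppose $\rho(e)\ge C>0$ for every edge. Let $\boldsymbol\mu\in\tilde{\mathcal M}$ have positive entries, as all tree-reweighted pseudomarginals do. If $\vartheta_T(\boldsymbol\mu)\le1/\Delta_T$ whenever $\rho(T)>0$, then $-H^{\mathrm{TR}}$ satisfies Eq. 2 at $s=\boldsymbol\mu$, for all $s'\in\tilde{\mathcal M}$, with modulus $2C/(7\Delta)$.*

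The proof, in Appendix B.1, needs no covariance estimates. It also covers the endpoint $\vartheta_T=1/\Delta_T$, where the geometric series in LHG's proof diverges.

LHG's Proposition 2 does not specify the tree model in which contraction is measured. We use the model whose marginals are the pseudomarginals, which is what their argument requires. Their Appendix D.1 suggests another reading, in which one simply deletes the potentials outside $T$. Appendix B.2 shows that the statement is false under that reading.

### 4.2. Counting Number Entropies

Let $H^{\mathbf c}\triangleq\sum_vc_vH_v+\sum_ec_eH_e$. Following Heskes (2006), suppose there are nonnegative $\alpha_v$, $\alpha_e$ and $\alpha_{v,e}$ such that

$$
c_v=\alpha_v-\sum_{e:v\in e}\alpha_{v,e}
\qquad\text{and}\qquad
c_e=\alpha_e+\sum_{v:v\in e}\alpha_{v,e}. \tag{6}
$$

**Proposition 3.** *If $G$ has no isolated nodes and $\alpha_e\ge\kappa>0$ for every edge, then $-H^{\mathbf c}$ is $(2\kappa/3)$-strongly convex on $\tilde{\mathcal M}$. The constant $2/3$ cannot be increased.*

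The proof is in Appendix B.3. LHG's Proposition 3 gives $\kappa/3$. Consequently, the lower bound $3\kappa$ in their counting number optimization (their Eq. 13) can be relaxed to $2\kappa$ with the same guarantee.

## 5. Conclusion

The error bound of London, Huang and Getoor follows from two optimality conditions, the monotonicity of inference and Hoeffding's inequality. This argument dispenses with parameter estimation and with both curvature hypotheses, and its conclusion is at least as strong in every case. It relies on the sample entering the loss only through a linear term. Conditional models, whose log-partition function depends on the input, lie outside both the original theorem and ours.

## A. Proofs from Section 3

### A.1. Proof of the Curvature-Free Bound (Proposition 1)

For any $\boldsymbol\mu=\tilde{\boldsymbol\mu}(\boldsymbol\theta)$ and $\boldsymbol\mu'=\tilde{\boldsymbol\mu}(\boldsymbol\theta')$, we have

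$$
\langle\boldsymbol\mu-\boldsymbol\mu',\boldsymbol\theta-\boldsymbol\theta'\rangle
=\big[\tilde E(\boldsymbol\mu';\boldsymbol\theta)-\tilde E(\boldsymbol\mu;\boldsymbol\theta)\big]+\big[\tilde E(\boldsymbol\mu;\boldsymbol\theta')-\tilde E(\boldsymbol\mu';\boldsymbol\theta')\big]\ge0, \tag{7}
$$

since each bracket subtracts a minimum.

Setting the gradients in Eq. 1 to zero gives $\tilde{\boldsymbol\mu}(\bar{\boldsymbol\theta})=\boldsymbol\mu^\star$ and $\tilde{\boldsymbol\mu}(\hat{\boldsymbol\theta}_m)+2\Lambda_m\hat{\boldsymbol\theta}_m=\hat{\boldsymbol\mu}$. So the error, $\mathbf d\triangleq\tilde{\boldsymbol\mu}(\hat{\boldsymbol\theta}_m)-\tilde{\boldsymbol\mu}(\bar{\boldsymbol\theta})$, satisfies

$$
\mathbf d+2\Lambda_m(\hat{\boldsymbol\theta}_m-\bar{\boldsymbol\theta})=\mathbf r,
\qquad\text{where}\quad
\mathbf r\triangleq\hat{\boldsymbol\mu}-\boldsymbol\mu^\star-2\Lambda_m\bar{\boldsymbol\theta}.
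$$

Take the inner product with $\mathbf d$. By Eq. 7, $\|\mathbf d\|_2^2\le\langle\mathbf d,\mathbf r\rangle\le\|\mathbf d\|_2\|\mathbf r\|_2$, which proves Eq. 3.

Hoeffding's (1963) inequality states that an average of $m$ independent $[0,1]$-valued variables differs from its mean by more than $t/\sqrt m$ with probability at most $2e^{-2t^2}$. Apply it to each coordinate of $\hat{\boldsymbol\mu}$, with $t=\sqrt{\frac12\ln(2N/\delta)}$. With probability at least $1-\delta$, all $N$ coordinates of $\mathbf r$ are then at most $(t+2)/\sqrt m$ in magnitude, so $\|\mathbf d\|_2\le(t+2)\sqrt{N/m}$. Since $N\le\ell^2|G|$, Eq. 4 follows. ∎

### A.2. Proof of the Original Bound (Corollary 1)

By Eq. 4, it suffices to show that $\kappa\gamma\le1$. This is the usual duality between strong convexity and smoothness, which we verify from Eq. 7.

A $\kappa$-strongly convex $\varphi$ with minimizer $s$ satisfies $\varphi(s')-\varphi(s)\ge\frac\kappa2\|s'-s\|_2^2$. To see this, divide by $t$ and let $t\downarrow0$ in

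$$
0\le\varphi(s+t(s'-s))-\varphi(s)\le t\big(\varphi(s')-\varphi(s)\big)-\tfrac\kappa2t(1-t)\|s'-s\|_2^2.
$$

Applying this to both brackets in Eq. 7 gives

$$
\kappa\|\boldsymbol\mu-\boldsymbol\mu'\|_2^2\le\langle\boldsymbol\mu-\boldsymbol\mu',\boldsymbol\theta-\boldsymbol\theta'\rangle. \tag{8}
$$

By Cauchy–Schwarz, $\nabla\tilde\Phi$ is $(1/\kappa)$-Lipschitz, so the eigenvalues of $\nabla^2\tilde\Phi(\bar{\boldsymbol\theta})$ are at most $1/\kappa$. This matrix is not random, and the event in Assumption 1 has positive probability, so its eigenvalues are also at least $\gamma(\delta,m,G)$. Hence $\kappa\,\gamma(\delta,m,G)\le1$. ∎

### A.3. Proof of the Size-Free Bound (Corollary 2)

Let $f\triangleq\|\hat{\boldsymbol\mu}-\boldsymbol\mu^\star\|_2/\sqrt{|G|}$. Every $\hat{\mathbf y}$ has exactly $|G|$ ones. By independence, $\mathbb E[f^2]\le1/m$, and replacing one example changes $f$ by at most $c=\sqrt2/m$. For a function of $m$ independent variables with differences bounded by $c$, McDiarmid's (1989) inequality states that $\Pr\{f>\mathbb Ef+t\}\le e^{-2t^2/(mc^2)}$. Thus, with probability at least $1-\delta$,

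$$
f\le\frac{1+\sqrt{\ln(1/\delta)}}{\sqrt m}.
$$

Combine this with Eq. 3 and $\|2\Lambda_m\bar{\boldsymbol\theta}\|_2\le2\ell\sqrt{|G|/m}$. ∎

## B. Proofs from Section 4

We use Pinsker's inequality, $\mathrm{KL}(q\,\|\,p)\ge\frac12\|q-p\|_1^2$, and the fact that marginalization increases neither KL divergence nor $L^1$ distance. For $\boldsymbol\mu,\boldsymbol\nu\in\tilde{\mathcal M}$ and a node or edge $x$, let $a_x\triangleq\|\nu_x-\mu_x\|_1$. The positive and negative parts of $\nu_x-\mu_x$ each have mass $a_x/2$, so

$$
\|\nu_x-\mu_x\|_2^2\le\tfrac12a_x^2. \tag{9}
$$

### B.1. Proof of the Tree-Reweighted Modulus (Proposition 2)

Fix $T$ with $\rho(T)>0$, and root it at a leaf $o$. For $v\ne o$, write $u$ for its parent, $e$ for $\{u,v\}$, and $\nu_u\circ K_{uv}$ for the joint distribution $\big(\nu_u^iK_{uv}(j\,|\,i)\big)_{i,j}$. Since $H_T=H_o+\sum_{v\ne o}(H_e-H_u)$, the function

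$$
D_T(\boldsymbol\nu)\triangleq\mathrm{KL}(\nu_o\,\|\,\mu_o)+\sum_{v\ne o}\mathrm{KL}(\nu_e\,\|\,\nu_u\circ K_{uv})
$$

differs from $-H_T(\boldsymbol\nu)$ by a linear function. It is nonnegative and vanishes at the relative interior point $\boldsymbol\mu$. It is therefore the tangent gap of $-H_T$ at $\boldsymbol\mu$. Put $z_o\triangleq a_o$ and $z_v\triangleq\|\nu_e-\nu_u\circ K_{uv}\|_1$. Pinsker's inequality gives $\|\mathbf z\|_2^2\le2D_T$.

Next, write $\nu_u-\mu_u=\frac{a_u}2(p-q)$ with $p,q$ probability vectors. The vector $(p-q)K_{uv}$ is an average of differences of rows of $K_{uv}$, which yields Dobrushin's bound, $\|(\nu_u-\mu_u)K_{uv}\|_1\le a_u/\Delta_T$. By the triangle inequality,

$$
a_v\le z_v+a_u/\Delta_T
\qquad\text{and}\qquad
a_e\le z_v+a_u.
$$

Suppose $\Delta_T\ge2$. Each node has at most $b\triangleq\Delta_T-1$ children, and $\sqrt b/\Delta_T\le\frac12$. Taking 2-norms over nodes and over tree edges gives

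$$
\|\mathbf a_{\mathcal V}\|_2\le\|\mathbf z\|_2+\tfrac12\|\mathbf a_{\mathcal V}\|_2
\qquad\text{and}\qquad
\|\mathbf a_{\mathcal E_T}\|_2\le\|\mathbf z\|_2+\sqrt b\,\|\mathbf a_{\mathcal V}\|_2.
$$

Since $(1+2\sqrt b)^2\le5(1+b)$, it follows that

$$
\sum_{x\in\mathcal V\cup\mathcal E_T}a_x^2\le(4+5\Delta_T)\|\mathbf z\|_2^2\le14\Delta\,D_T. \tag{10}
$$

If $\Delta_T=1$, then $T$ is a single edge and $D_T=\mathrm{KL}(\nu_e\,\|\,\mu_e)$. The sum is then at most $3a_e^2\le6D_T$, so the final bound still holds.

Average Eq. 10 over $\rho$. Every node and edge is counted with probability at least $C$, so Eq. 9 gives

$$
\sum_T\rho(T)D_T(\boldsymbol\nu)\ge\frac{C}{7\Delta}\|\boldsymbol\nu-\boldsymbol\mu\|_2^2.
$$

The left-hand side is the tangent gap of $-H^{\mathrm{TR}}$, as required.

Finally, we check that pseudomarginals are positive. If $\boldsymbol\mu$ has a zero entry, then for some $T$ with $\rho(T)>0$, the tree distribution $p_T$ with marginals $\boldsymbol\mu$ lacks full support. Mixing $p_T$ with the uniform distribution increases its entropy with infinite initial slope. The same holds for $H_T$, which is the maximum entropy for given tree marginals. The other trees contribute slopes bounded below, by concavity. So $\boldsymbol\mu$ cannot minimize the free energy. ∎

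### B.2. Deleting Potentials Does Not Suffice

Let $\Theta$ be the set of potentials such that, for every $T$ with $\rho(T)>0$, deleting the edge potentials outside $T$ leaves a model with contraction at most $1/\Delta_T$. We show that the modulus of $-H^{\mathrm{TR}}$ on $\{\tilde{\boldsymbol\mu}(\boldsymbol\theta):\boldsymbol\theta\in\Theta\}$ can be $\mathrm O(1/|G|)$.

Take a connected 3-regular graph on $n$ nodes. Partition its edges greedily into five matchings, extend each to a spanning tree, and choose among these uniformly. Then $\rho(e)\ge1/5$. With labels $\{0,1\}$ and $s\in\{0,\ln3\}$, set

$$
\theta_e(1,1)=2\beta,\qquad\theta_v(1)=-3\beta+s/n,
$$

and let all other potentials be zero. We fix the graph and let $\beta\to\infty$.

In any spanning tree, condition on $Y_v$ and consider the subtree beyond a neighbor $u$. An assignment to this subtree with $k\ge1$ ones has at most $k$ edges in state $(1,1)$, including $\{u,v\}$. Its potential is thus at most $s-\beta$, while the all-zero assignment has potential $0$. Hence $\Pr\{Y_u=1\,|\,Y_v\}\le2^ne^{s-\beta}$. All contraction coefficients tend to zero, so both choices of $s$ give potentials in $\Theta$ for large $\beta$.

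On the whole graph, however,

$$
\boldsymbol\theta\cdot\boldsymbol\mu=-\beta\sum_e(\mu_e^{01}+\mu_e^{10})+\frac sn\sum_v\mu_v^1.
$$

The entropy is bounded, so every limit point of $\tilde{\boldsymbol\mu}(\boldsymbol\theta)$ gives zero probability to disagreement on each edge. It is therefore the marginal vector of a mixture of the all-one and all-zero assignments, with some weights $p$ and $1-p$. On such vectors, $H^{\mathrm{TR}}$ is the binary entropy $h(p)$. By optimality and continuity, $p$ maximizes $sp+h(p)$, so $p=1/2$ for $s=0$ and $p=3/4$ for $s=\ln3$.

If Eq. 2 holds in both directions between these two pseudomarginals, then first-order optimality and Eq. 7 give Eq. 8. In the limit, this reads $\kappa|G|/8\le(\ln3)/4$. Thus $\kappa\le2\ln3/|G|$. ∎

### B.3. Proof of the Counting Number Modulus (Proposition 3)

Let $\boldsymbol\mu$ have positive entries. The tangent gap of $-H_x$ is $D_x\triangleq\mathrm{KL}(\nu_x\,\|\,\mu_x)$. By Eq. 6, the tangent gap of $-H^{\mathbf c}$ is

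$$
\sum_v\alpha_vD_v+\sum_e\alpha_eD_e+\sum_e\sum_{v\in e}\alpha_{v,e}(D_e-D_v)\ \ge\ \kappa\sum_eD_e\ \ge\ \frac\kappa2\sum_ea_e^2.
$$

Every node lies in an edge, and $a_v\le a_e$ for $v\in e$, so $\sum_va_v^2\le2\sum_ea_e^2$. Eq. 9 now gives $\|\boldsymbol\nu-\boldsymbol\mu\|_2^2\le\frac32\sum_ea_e^2$. The gap is therefore at least $\frac\kappa3\|\boldsymbol\nu-\boldsymbol\mu\|_2^2$. This proves $(2\kappa/3)$-strong convexity on the relative interior of $\tilde{\mathcal M}$, and continuity extends it to the boundary.

For optimality, take a single edge, with $\alpha_e=\kappa$ and all other auxiliary numbers zero. Along the segment $\mu_e=(p,0,0,1-p)$, the vector $\boldsymbol\mu$ moves with squared speed $6$, while $-H^{\mathbf c}=-\kappa h(p)$ has second derivative $4\kappa$ at $p=1/2$. So the modulus is at most $2\kappa/3$. ∎
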